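# The Limit of Pre-training in Generative Transfer with a Shared Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurate a conditional generator can be when it shares a nonlinear embedding with a source task. Tian and Shen (2024) bound its error by the rate for a known embedding plus a term that vanishes as the source sample grows. We replace their transferability condition on networks by stable identifiability of the embedding from the source. The minimax rate then has a third term, which no amount of source data removes. For a $\beta$-smooth embedding from dimension $d$ to dimension $k\ge2$ and an $r_s$-smooth source decoder with $1<r_s<\beta$, this term is $n_t^{-\beta/(2\beta+d_*)}$, where $n_t$ is the target sample size and
$$
d_*=k+\frac{\beta-r_s}{r_s(\beta-1)}\,\big(\min(d,k\beta)-k\big).
$$
Our upper and lower bounds match up to constants for all source and target sample sizes, apart from a logarithmic gap when $d=k\beta$. For Lipschitz source decoders and $d<k\beta$, even exact knowledge of the source distribution does not improve the non-transfer rate. Scalar embeddings behave differently, for a topological reason.

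## 1. Introduction

A common way to adapt a conditional generator is to learn an embedding of the condition on a large source sample, freeze it, and fit a new decoder on a small target sample. Tian and Shen (2024) analyze this procedure for diffusion models and coupling flows. Under their Shared Embedding Condition (SEC) and a transferability assumption, the generation error is at most
$$
n_t^{-\frac{r_t}{2r_t+d_t+k}}\,\mathrm{polylog}(n_t)+\varepsilon_s. \tag{1}
$$
Here $d_t$ is the dimension of the target response, $r_t$ is the smoothness of the target decoder, and $\varepsilon_s$ is the error of the fitted source model. According to (1), enough pre-training is as good as knowing the embedding.

The source, however, determines the embedding only up to a change of coordinates that its decoder can absorb. A target decoder that is smooth in the true coordinates may be rough in the learned ones, and only target data can repair this. We compute the cost of the repair.

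Earlier upper bounds exclude this cost by assumption. This applies to the task diversity condition of Tripuraneni et al. (2020), its analogue for diffusion models in Cheng et al. (2025), and the assumption behind (1). Xu and Tewari (2021) observe that flexible source heads can leave the representation ambiguous and make such conditions fail, but they derive no minimax rate. Huang and Huang (2026) study flow matching. They assume either that the target is smooth in the learned representation or that a smooth low-dimensional correction exists. Their lower bound concerns generators restricted to a representation that has lost information. Without a source task, rates for compositions are studied by Juditsky et al. (2009), Baraud and Birgé (2014) and Schmidt-Hieber (2020). To our knowledge, the exponent $d_*$ is new.

Our contributions are as follows.

**1). A floor under pre-training.** We construct many target tasks that have the same source distribution, although each embedding is stably identified up to coordinates. They give a lower bound for every generator and every source sample size.

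**2). The minimax rate.** A frozen embedding followed by a suitable adapter attains this bound. The adapter space is obtained by smoothing in the raw condition and in the learned embedding. It can be polynomially smaller than the space that either smoothing gives alone.

**3). The range of validity of (1).** We give a necessary and sufficient condition on the dimensions and smoothness indices for a bound of the form (1) to hold over identifiable models.

Section 2 sets up the problem, and Section 3 states and discusses the rates. Section 4 presents the main ingredients of the proofs. Section 5 works through an example, and Section 6 concludes. The Appendix contains all proofs.

## 2. Shared embeddings and knowledge transfer

Write $I=[0,1]$. Let $\varphi$ be the standard Gaussian density in the relevant dimension, and let $\|\cdot\|_\varphi$ be the norm of $L^2(\varphi)$. For $a\ge1$, put $\underline a=\lceil a\rceil-1$. The norm $\|\cdot\|_{C^a}$ bounds, coordinatewise, all derivatives of order at most $\underline a$ and the $(a-\underline a)$-Hölder seminorms of those of order $\underline a$.

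Fix dimensions $1\le k\le d$ and $d_s,d_t\ge1$, and smoothness indices $\beta>1$ and $r_s,r_t\ge1$. Fix a radius $B$ exceeding a constant determined by these numbers. Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on these parameters.

**Assumption 1 (SEC).** For $j\in\{s,t\}$, we observe $n_j$ independent copies of $(X_j,Z)\in\mathbb R^{d_j}\times I^d$, and the two samples are independent. The condition $Z$ is uniform, and
$$
p_j(x\mid z)=\varphi(x)\,f_j(x,h(z)).
$$

**Assumption 2 (Smoothness).** The embedding $h$ and the decoders $f_j$ belong to
$$
\mathcal H=\{h:I^d\to I^k:\ \|h\|_{C^\beta}\le B\},
$$
$$
\mathcal F_j=\Big\{f:\mathbb R^{d_j}\times I^k\to[1/B,B]:\ \|f\|_{C^{r_j}}\le B,\ \int f(x,a)\varphi(x)\,dx=1\text{ for all }a\Big\}.
$$

This is the density model of Tian and Shen, which follows Fu et al. (2024), with a Hölder embedding and no task-specific covariates. The next assumption makes the source informative about every direction of the embedding.

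**Assumption 3 (Stable identifiability).** For all $a,b\in I^k$,
$$
\|f_s(\cdot,a)-f_s(\cdot,b)\|_\varphi\ge|a-b|/B.
$$

Let $\mathcal K$ denote the Kullback–Leibler divergence. For a measurable $g:I^d\to I^k$, define
$$
\delta_j(g)=\inf_\pi \mathrm E_Z\,\mathcal K\big(p_j(\cdot\mid Z),\pi(\cdot\mid g(Z))\big),
$$
where $\pi$ ranges over all conditional densities.

**Proposition 1 (Transferability).** Under Assumptions 1–3, $\delta_s(h)=\delta_t(h)=0$, and $\delta_t(g)\le C\delta_s(g)$ for every $g$.

This is the transferability assumption of Tian and Shen for the log loss, with unrestricted decoders in place of their network classes.

Define the minimax generation error
$$
\mathcal R(n_s,n_t)=\inf_{\hat p}\ \sup_{h,f_s,f_t}\ \mathrm E\,\mathrm E_Z\,\mathsf d\big(p_t(\cdot\mid Z),\hat p(\cdot\mid Z)\big),
$$
where the supremum is over Assumptions 1–3. All results hold both for $\mathsf d=\mathrm{TV}$ and for $\mathsf d=\mathcal K^{1/2}$. We take $n_t\ge2$ and $0\le n_s\le\infty$, where $n_s=\infty$ means that the source distribution is given.

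## 3. Minimax generation accuracy

For $r_s<\beta$, put
$$
\theta=\frac{\beta-r_s}{r_s(\beta-1)}\in(0,1],\qquad\text{so that}\qquad 1+\theta(\beta-1)=\frac{\beta}{r_s}. \tag{2}
$$
Table 1 defines the *residual dimension* $d_*$ and an auxiliary exponent $\nu$.

**Table 1.** The four regimes.

| Regime | Conditions | $d_*$ | $\nu$ |
|---|---|---|---|
| I | $r_s\ge\beta$ | $k\beta/r_s$ | $1$ |
| II | $r_s<\beta$, $k=1$ | $1$ | $2/(2+d)$ |
| III | $r_s<\beta$, $k\ge2$, $d<k\beta$ | $k+\theta(d-k)$ | $1$ |
| IV | $r_s<\beta$, $k\ge2$, $d\ge k\beta$ | $k\beta/r_s$ | $1$ |

The errors due to the target decoder, the reparametrization and the embedding are
$$
\varepsilon_{\rm dec}=n_t^{-\frac{r_t}{2r_t+d_t+k}},\qquad
\varepsilon_{\rm rep}=n_t^{-\frac{\beta}{2\beta+d_*}},\qquad
\varepsilon_{\rm emb}=(n_s+n_t)^{-\frac{\beta}{2\beta+d}}.
$$
We call Regime IV with $d=k\beta$ the *critical case*.

**Theorem 1 (Lower bound).** Outside the critical case,
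$$
\mathcal R(n_s,n_t)\gtrsim\varepsilon_{\rm dec}+\varepsilon_{\rm rep}+\varepsilon_{\rm emb}.
$$
In the critical case, this holds with $n_t\log^d n_t$ in place of $n_t$ in $\varepsilon_{\rm rep}$. The second term persists when the target decoder is a fixed, known $C^\infty$ function.

**Theorem 2 (Upper bound).**

(a) The target sample alone gives $\mathcal R(n_s,n_t)\lesssim\varepsilon_{\rm dec}+n_t^{-\beta/(2\beta+d)}$.

(b) If $r_s>1$, then $\mathcal R(n_s,n_t)\lesssim\varepsilon_{\rm dec}+\varepsilon_{\rm rep}+\varepsilon_{\rm emb}^{\,\nu}$. For $n_s\ge n_t$, this is attained by a generator that depends on $z$ only through an embedding $\hat h(z)$ fitted to the source sample.

**Corollary 1.**

(a) Let $r_s>1$ and exclude the critical case. In Regimes I, III and IV, for all $n_s$ and $n_t$,
$$
\mathcal R(n_s,n_t)\asymp n_t^{-\frac{r_t}{2r_t+d_t+k}}+n_t^{-\frac{\beta}{2\beta+d_*}}+(n_s+n_t)^{-\frac{\beta}{2\beta+d}}. \tag{3}
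$$
In all four regimes, $\mathcal R(\infty,n_t)\asymp\varepsilon_{\rm dec}+\varepsilon_{\rm rep}$.

(b) Let $r_s>1$. A bound of the form (1), with $\varepsilon_s\to0$ as $n_s\to\infty$, holds for $\mathcal R$ if and only if $d_*/\beta\le(d_t+k)/r_t$.

(c) If $r_s=1$, $k\ge2$ and $d<k\beta$, then $\mathcal R(\infty,n_t)\asymp\mathcal R(0,n_t)$.

**Connection to Tian and Shen (2024).** Their theorems are not contradicted, because their transferability assumption refers to network classes of prescribed size. Corollary 1(b) and Proposition 1 show that it cannot be weakened to its version with unrestricted decoders, whatever the estimator. Since $d_*\le k\beta/r_s$, the obstruction appears only when the source decoder is sufficiently rougher than the target decoder.

**Which sample pays for the source decoder.** The source errors of Tian and Shen and of Huang and Huang include the cost of estimating the source decoder, here $n_s^{-r_s/(2r_s+d_s+k)}$. Neither this term nor $d_s$ appears in (3). The roughness of the source decoder is paid for with target observations instead. When $\varepsilon_{\rm rep}\ge\varepsilon_{\rm dec}$, the rate (3) stops improving at $n_s\asymp n_t^{(2\beta+d)/(2\beta+d_*)}$.

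**Transfer versus non-transfer.** In Regime III, unlimited pre-training reduces the dimension in the cost of learning $h$ from $d$ to $d_*$. As $r_s$ decreases from $\beta$ to $1$, this dimension increases continuously from $k$ to $d$. Regime III is the case of a smooth embedding, $\beta>d/k$.

## 4. Core proof strategy

The proofs have three ingredients.

**Hiding perturbations from the source.** Replacing $h$ by $\psi\circ h$ and $f_s(x,a)$ by $f_s(x,\psi^{-1}(a))$ leaves the source distribution unchanged. A perturbation of height $\epsilon$ needs width $\eta=\epsilon^{1/\beta}$ in $z$ and width $\ell=\epsilon^{1/r_s}$ in $a$. Both constraints are tight where $h$ has slope $\ell/\eta$. A $C^\beta$ map can reach this slope from zero over a distance $\rho$, where $\rho^{\beta-1}=\ell/\eta$. If the $\rho^{-d}$ cells of side $\rho$ have disjoint images, they carry
$$
\rho^{-d}(\rho/\eta)^k=\eta^{-k-\theta(d-k)}
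$$
independent perturbations.

The steep transitions between cells must avoid these images. When $k\ge2$, they can be routed along curves. The resulting map is a finite-depth variant of the constructions of Whitney (1935) and Kaufman (1979).

**Proposition 2 (Folded embedding).** Let $m\ge0$ and $L\ge1$ be integers, with $m=0$ if $k=1$. Put
$$
\rho=2^{-km},\qquad N_m=\sum_{j=0}^m2^{(k-d/\beta)j},\qquad \tau=N_m^{-\beta}2^{-dm},\qquad M=\rho^{-d}L^k,
$$
so that $\tau\le\rho^\beta$. There are a $C^\infty$ map $g:I^d\to I^k$ and $C^\infty$ functions $\phi_1,\dots,\phi_M:\mathbb R^k\to[0,1]$, with disjoint compact supports in $(0,1)^k$, such that
$$
\|g\|_{C^\beta}\le C,\qquad \|D^j\phi_i\|_\infty\le C_j(L/\tau)^j,\qquad \|D^j(\phi_i\circ g)\|_\infty\le C_j(L/\rho)^j,\qquad \int\phi_i\circ g\ge\frac cM.
$$
The constants do not depend on $m$, $L$ or $B$.

**Showing that no embedding hides more.** For $g\in\mathcal H$ and a scalar or vector function $u$ on $I^d$, define
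$$
\Delta_g(u)=\inf\{\|u-\psi\circ g\|_2:\ \|\psi\|_{C^{r_s}(I^k)}\le B'\},
$$
where $B'$ is a sufficiently large constant, fixed in Lemma 1 below.

**Theorem 3 (Adapter dimension).** For every $g\in\mathcal H$ and $\epsilon\in(0,1]$, there is a linear space $V\subset L^2(I^d)$ of measurable functions of $g(z)$ such that $\dim V\lesssim\epsilon^{-d_*/\beta}$ and
$$
\inf_{v\in V}\|u-v\|_2\lesssim\epsilon+\Delta_g(u)^\nu
$$
for every scalar $u$ with $\|u\|_{C^\beta}\le B$.

No rank condition is imposed on $g$. The proof bounds the Hilbert–Schmidt norm of a product of two smoothers. Its geometric step adapts the method behind the quantitative Sard theorem of Yomdin (1983).

**Learning the embedding without learning the source decoder.** For a fixed embedding, the source densities are covered by boundedly many convex sets. Two convex sets can be tested against each other regardless of their size (Le Cam, 1973; Goldenshluger et al., 2015). We combine these tests as in Birgé (2006).

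**Proposition 3 (Source error).** If $r_s>1$ and $1\le n_s\le\infty$, there is an estimator $\hat h\in\mathcal H$, based on the source alone, with
$$
\mathrm E\,\Delta_{\hat h}(h)^2\lesssim n_s^{-2\beta/(2\beta+d)}.
$$

## 5. Numerical illustration

Take $d=5$, $k=2$, $\beta=4$, $d_t=1$ and $r_t=6$. The exponent of $1/n_t$ is $2/5$ for a known embedding and $4/13$ without a source task. Table 2 evaluates the theorems at $n_s=\infty$. Its last column is the better of two elementary guarantees: discarding the source, and fitting an arbitrary $C^{r_s}$ adapter on the frozen embedding.

**Table 2.** Exponents with unlimited source data. Larger is better.

| $r_s$ | $d_*$ | Minimax exponent | Elementary guarantee |
|---|---|---|---|
| $1$ | $5$ | $4/13$ | $4/13$ |
| $3/2$ | $11/3$ | $12/35$ | $4/13$ |
| $2$ | $3$ | $4/11$ | $1/3$ |
| $3$ | $7/3$ | $12/31$ | $3/8$ |
| $4$ | $2$ | $2/5$ | $2/5$ |

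## 6. Conclusion

An identifiable shared embedding leaves a nonparametric problem of dimension $d_*$ to the target sample, however large the source sample is. This problem determines when the rate for a known embedding is attainable.

Three cases are not fully resolved. A logarithmic gap remains in the critical case. In Regime II, we determine the floor but not the rate at intermediate source sample sizes. At $r_s=1$, the only upper bound we prove is Theorem 2(a).

The lower bounds apply to all generators, including diffusion models and flows. The upper bounds use the known law of $Z$ and exhaustive search, and we make no claim about their computational cost.

## Appendix A. Proofs

Facts F1–F6 are standard tools, collected in Section A.3.

### A.1 Proofs for Section 4

**Proof of Proposition 2.** For $0\le j\le m$, set
$$
\gamma_j=\frac{2^{(k-d/\beta)j}}{2N_m},\qquad \tau_j=N_m^{-\beta}2^{-dj}.
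$$
Consider a tree of depth $m$ in which each internal node has $2^{kd}$ children. A node $v$ at level $j$ carries three closed cubes:

- a cube $R_v\subset I^d$ of side $\rho_j$;
- its concentric core $R_v'$, of side $(1-\gamma_j)\rho_j$;
- a cube $Q_v=y_v+[0,\tau_j]^k\subset I^k$.

At the root, $R_v=I^d$ and $y_v=0$. To form the children of $v$, divide $R_v'$ into $(2^k)^d$ equal cubes, divide $Q_v$ into $(2^d)^k$ equal cubes, and pair them arbitrarily.

Since $\sum_j\gamma_j=1/2$, both $\rho_j$ and $(1-\gamma_j)\rho_j$ lie in $[2^{-kj}/2,2^{-kj}]$. Consequently,
$$
\tau_j\le4^\beta(\gamma_j\rho_j)^\beta. \tag{4}
$$

Let $\chi_v$ be a smooth cutoff with values in $[0,1]$, equal to one on $R_v'$ and compactly supported in the interior of $R_v$, with $\|D^i\chi_v\|_\infty\lesssim(\gamma_j\rho_j)^{-i}$. Let $\zeta$ be a smooth nondecreasing function equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. For a node $v$ with parent $v^-$, define
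$$
G_v=\sum_{i=1}^k(y_v-y_{v^-})_i\;\zeta(k\chi_v-i+1)\,e_i,
$$
where $e_1,\dots,e_k$ is the standard basis. As $\chi_v$ increases from zero to one, $G_v$ moves from $0$ to $y_v-y_{v^-}$, one coordinate at a time.

Fix $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]^d$. Put $H(\xi)=\chi(\xi)(\xi_1,\dots,\xi_k)$. For a leaf $v$, let $\xi_v$ translate and rescale $R_v'$ onto $I^d$. Define
$$
g=\sum_{v\ne\text{root}}G_v+\sum_{v\text{ leaf}}\tau\,H\circ\xi_v.
$$
The derivatives of the summands vanish outside pairwise disjoint sets, namely the collars $\operatorname{int}R_v\setminus R_v'$ and the interiors of the leaf cores. By (4), their $i$-th derivatives are $O((\gamma_j\rho_j)^{\beta-i})$ and $O(\rho^{\beta-i})$, respectively.

On a leaf core, $g=y_v+\tau H\circ\xi_v$ takes values in $Q_v$. At any other point $z$, either $g(z)=0$ or $g(z)=y_{v^-}+G_v(z)\in Q_{v^-}$ for some $v$. In the latter case, $k\ge2$ and at least $k-1$ coordinates of $g(z)$ belong to $\tau\mathbb Z$. Thus $g$ maps into $I^k$, F3 gives $\|g\|_{C^\beta}\le C$, and
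$$
g^{-1}(\operatorname{int}Q_v)\subset R_v'\quad\text{for every leaf }v. \tag{5}
$$

There are $\rho^{-d}$ leaves. For each leaf, divide $y_v+\tau[1/4,3/4]^k$ into $L^k$ equal cubes. Place on each cube a rescaled copy $\phi_i$ of a fixed nonzero $\phi\in C_c^\infty((0,1)^k)$ with $0\le\phi\le1$. The bound on $D^j\phi_i$ is immediate.

By (5), $\phi_i\circ g$ vanishes outside $R_v'$. On $R_v'$ it equals $\phi(2L(H\circ\xi_v-b_i))$ for a constant vector $b_i$, which gives the bound on its derivatives. Integrating over $\xi_v^{-1}([1/4,3/4]^d)$, where $H$ is a coordinate projection, gives $\int\phi_i\circ g\gtrsim\rho^dL^{-k}$. ∎

**Proof of Theorem 3.** Let $\ell$ be the largest power of two not exceeding $\epsilon^{1/r_s}$, and partition $I^k$ into cubes $Q$ of side $\ell$. Let $W_Q$ consist of the functions $(1_QP)\circ g$, where $P$ is a polynomial of degree at most $\underline{r_s}$. These subspaces of $L^2(I^d)$ are mutually orthogonal and have bounded dimension. Let $W$ be their sum and $\Pi$ the orthogonal projection onto $W$. Taylor expansion of $\psi$ on each $Q$ gives
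$$
\|u-\Pi u\|_2\lesssim\epsilon+\Delta_g(u). \tag{6}
$$

*Regimes I and IV.* Take $V=W$. Its dimension is $O(\epsilon^{-k/r_s})=O(\epsilon^{-d_*/\beta})$.

*Regime II.* Let $\gamma:I\to I^d$ affinely parametrize a segment from a minimizer of $g$ to a maximizer. For $a\in g(I^d)$, put $t(a)=\min\{t:g(\gamma(t))=a\}$. This function is well defined and increasing, by the intermediate value theorem. Let $V$ consist of the functions $P\circ t\circ g$, where $P$ is piecewise polynomial of degree at most $\underline\beta$ on a fixed grid of mesh $\asymp\epsilon^{1/\beta}$. Then $\dim V\lesssim\epsilon^{-1/\beta}$.

For admissible $\psi$, the residual $e=u-\psi\circ g$ has bounded supremum and Lipschitz norms. Hence $|e|\ge\|e\|_\infty/2$ on a set of volume $\gtrsim\|e\|_\infty^d$, and so $\|e\|_\infty\lesssim\|e\|_2^{2/(2+d)}$. The point $z'=\gamma(t(g(z)))$ satisfies $g(z')=g(z)$, so $|u(z)-u(z')|\le2\|e\|_\infty$. Since $u\circ\gamma$ is uniformly within $C\epsilon$ of some $P$, the claim follows.

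*Regime III.* Let $\eta$ and $\rho$ be the largest powers of two not exceeding $\epsilon^{1/\beta}$ and $\epsilon^{\theta/\beta}$, respectively. Then $\eta\le\rho\le1$, and (2) gives
$$
\lambda:=\ell/\eta\asymp\rho^{\beta-1}.
$$
Partition $I^d$ into cubes $R$ of side $\rho$, and partition these into cubes $S$ of side $\eta$. Let $P_R$ be the Taylor polynomial of $g$ of degree $\underline\beta$ at the center of $R$. On $R$,
$$
|g-P_R|\lesssim\lambda\rho,\qquad |Dg-DP_R|\lesssim\lambda. \tag{7}
$$
On each $R$, define
$$
J=\det(\lambda^2\mathrm{Id}_k+DP_R\,DP_R^\top)^{1/2}>0,\qquad J_S=\sup_SJ.
$$

*Step 1. For all $S$ and $Q$,*
$$
\int_{S\cap g^{-1}(Q)}J\lesssim\lambda^k\eta^d. \tag{8}
$$
Apply the Cauchy–Binet formula to the matrix $[DP_R,\ \lambda\mathrm{Id}_k]$. It bounds $J$ by a sum of boundedly many terms $\lambda^{k-j}|\mu|$, where $\mu$ is a $j\times j$ minor of $DP_R$ and $0\le j\le k$. The term with $j=0$ contributes at most $\lambda^k\eta^d$.

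By (7), the oscillation of $P_R$ on $E=S\cap g^{-1}(Q)$ is $O(\ell+\lambda\eta)=O(\ell)$. For $j\ge1$, fix the $d-j$ variables that do not index the columns of $\mu$. Then $\mu$ is the Jacobian of a polynomial map $\mathbb R^j\to\mathbb R^j$ of bounded degree, which sends the slice of $E$ into a set of diameter $O(\ell)$. By F6 and the area formula, the integral of $|\mu|$ over the slice is $O(\ell^j)$. Therefore $\int_E|\mu|\lesssim\ell^j\eta^{d-j}=\lambda^j\eta^d$, which proves (8).

*Step 2. For every $R$, with the convention $\max\emptyset=0$,*
$$
\sum_Q\max\{\lambda^k/J_S:\ S\subset R,\ g(S)\cap Q\ne\emptyset\}\lesssim(\rho/\eta)^k. \tag{9}
$$
Consider $\Phi(z,w)=P_R(z)+\lambda w$ on $\Omega=\overline R\times[-C\rho,C\rho]^k$, with $C$ large. The product of the singular values of $D\Phi$ is $J(z)$, and we regard $J$ as a function on $\Omega$.

For $y\in\Phi(\Omega)$, let $\sigma(y)$ be the lexicographically first minimizer of $J$ on the compact set $\Omega\cap\Phi^{-1}(y)$. The set $\Sigma=\sigma(\Phi(\Omega))$ is defined by a first-order formula of bounded length in polynomials of bounded degree, because $J^2$ and $\Phi$ are polynomial. Moreover, $\Phi$ is injective on $\Sigma$. By F6, $\dim\Sigma\le k$ and $\mathrm{vol}_k(\Sigma)\lesssim\rho^k$. The $k$-dimensional Jacobian of $\Phi$ along $\Sigma$ is at most $J$, so the area formula gives
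$$
\int_{\Phi(\Omega)}\frac{dy}{J(\sigma(y))}\le\mathrm{vol}_k(\Sigma)\lesssim\rho^k. \tag{10}
$$

Suppose that $z\in S\subset R$ and $g(z)\in Q$. By (7), every $y\in Q$ satisfies $|y-P_R(z)|\lesssim\ell+\lambda\rho\lesssim\lambda\rho$. Thus $y=\Phi(z,w)$ for some $w$ with $(z,w)\in\Omega$, and $J(\sigma(y))\le J_S$. The left side of (9) is therefore at most $\lambda^k\ell^{-k}=\eta^{-k}$ times the integral in (10).

*Step 3. A second smoother.* Since $J^2$ is a polynomial of bounded degree on $S$, its gradient there is $O(J_S^2/\eta)$. Hence $S$ contains a cube $S^*$ of side $c\eta$ on which $J\ge J_S/2$.

Define a linear operator $T$ on $L^2(I^d)$ by letting $Tw$ equal, on each $S$, the polynomial of degree at most $\underline\beta$ nearest to $w$ in $L^2(S^*)$. Equivalence of norms on polynomials gives
$$
\|Tw\|_{L^2(S)}\lesssim\eta^{-d/2}\int_{S^*}|w|. \tag{11}
$$
In particular, $\|T\|\lesssim1$. Since $T$ reproduces polynomials of degree at most $\underline\beta$ on each $S$,
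$$
\|u-Tu\|_2\lesssim\eta^\beta\le\epsilon. \tag{12}
$$

By (8), $S^*\cap g^{-1}(Q)$ has volume $O(\eta^d\lambda^k/J_S)$. For $w\in W_Q$, (11) and the Cauchy–Schwarz inequality then give
$$
\|Tw\|_2^2\lesssim\|w\|_2^2\,\max\{\lambda^k/J_S:\ g(S)\cap Q\ne\emptyset\}.
$$
Sum over orthonormal bases of the spaces $W_Q$, and apply (9) to each of the $\rho^{-d}$ cubes $R$. The operator $K=\Pi T|_W$ on $W$ thus satisfies
$$
\|K\|_{\rm HS}^2\lesssim\rho^{-d}(\rho/\eta)^k\asymp\epsilon^{-d_*/\beta}.
$$

*Step 4. The space $V$.* Split the singular value decomposition of $K$ at $1/2$. This gives $K=K_1+K_2$ with $\operatorname{rank}K_1\le4\|K\|_{\rm HS}^2$ and $\|K_2\|\le1/2$. Let $V\subset W$ be the range of $(\mathrm{Id}-K_2)^{-1}K_1$.

Put $w=\Pi u$. Then $w-Kw=\Pi(u-T\Pi u)$ has norm $O(\epsilon+\Delta_g(u))$, by (6) and (12). Also,
$$
w=(\mathrm{Id}-K_2)^{-1}K_1w+(\mathrm{Id}-K_2)^{-1}(w-Kw).
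$$
Thus $w$ is within $2\|w-Kw\|_2$ of $V$. Together with (6), this completes the proof. ∎

The next lemma shows that matching source densities forces matching embeddings, up to a $C^{r_s}$ map.

**Lemma 1 (Smooth left inverse).** Let $r_s>1$ and $f,\tilde f\in\mathcal F_s$. Suppose that $f$ satisfies Assumption 3 with $2B$ in place of $B$. There is a map $\psi:I^k\to\mathbb R^k$, with $C^{r_s}$ norm at most a constant $B'$, such that
$$
|a-\psi(b)|\le C\|f(\cdot,a)-\tilde f(\cdot,b)\|_\varphi\qquad\text{for all }a,b\in I^k.
$$

**Proof.** The maps $F(a)=f(\cdot,a)$ and $\tilde F(b)=\tilde f(\cdot,b)$ into $L^2(\varphi)$ have bounded $C^{r_s}$ norms.

Fix $a_0\in I^k$. The singular values of $DF(a_0)$ are at least $1/(2B)$, so it has a left inverse $L_0$ of norm at most $2B$. The function
$$
E(a)=L_0(F(a)-F(a_0))-(a-a_0)
$$
vanishes at $a_0$ together with its derivative. Extend it to $\mathbb R^k$ by F3. Multiply it by a standard cutoff that equals one for $|a-a_0|\le t$ and zero for $|a-a_0|\ge2t$.

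The product $E_0$ has Lipschitz constant $O(t^{\min(1,r_s-1)})$, which is at most $1/2$ for a small constant $t$. By F3, $\mathrm{id}+E_0$ has an inverse that differs from the identity by a map of bounded $C^{r_s}$ norm. The map
$$
\Lambda_{a_0}(v)=(\mathrm{id}+E_0)^{-1}\big(a_0+L_0(v-F(a_0))\big)
$$
satisfies $\Lambda_{a_0}(F(a))=a$ whenever $a\in I^k$ and $|a-a_0|\le t$.

Choose boundedly many points $a_i$ such that every $F(a)$ is within $t/(4B)$ of some $F(a_i)$. Let $w_i(v)\in[0,1]$ be a smooth function of $\|v-F(a_i)\|_\varphi^2$, equal to one at distances up to $t/(4B)$ and to zero at distances from $t/(2B)$ on. If $w_i(F(a))>0$, then $|a-a_i|\le t$. Therefore
$$
\Lambda=\sum_iw_i\prod_{j<i}(1-w_j)\,\Lambda_{a_i}
$$
satisfies $\Lambda\circ F=\mathrm{id}$ and has a bounded Lipschitz constant.

Take $\psi=\Lambda\circ\tilde F$. The stated inequality follows at once. The map $\psi$ is built by sums, products and compositions from boundedly many linear and quadratic functionals of $\tilde F(b)$. Its $C^{r_s}$ norm is therefore bounded, by F3. ∎

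**Proof of Proposition 3.** If $n_s=\infty$, choose any admissible pair $(\hat f_s,\hat h)$ that reproduces the source distribution. Lemma 1 gives $\Delta_{\hat h}(h)=0$.

Now let $n=n_s<\infty$ and $\epsilon=n^{-\beta/(2\beta+d)}$. Consider the seminorm
$$
[f]=\sup_{a\ne b}\frac{\|f(\cdot,a)-f(\cdot,b)\|_\varphi}{|a-b|}\le\Big\|\sup_a|\nabla_af(\cdot,a)|\Big\|_\varphi.
$$
Since $r_s>1$, the gradients of members of $\mathcal F_s$ are uniformly bounded and equicontinuous. The Arzelà–Ascoli theorem on compact sets, with the Gaussian tail bound, shows that $\mathcal F_s$ is totally bounded in $[\cdot]$. The decoders satisfying Assumption 3 are thus covered by boundedly many sets
$$
\mathcal G_i=\{f\in\mathcal F_s:[f-f_i]\le1/(2B)\},
$$
whose centers $f_i$ satisfy Assumption 3. Each $\mathcal G_i$ is convex, and its members satisfy Assumption 3 with $2B$ in place of $B$.

Let $\{g_j\}\subset\mathcal H$ be a minimal $\epsilon$-net in the supremum norm. For $\iota=(i,j)$, let $\mathcal C_\iota$ be the closure of $\{f(x,g_j(z)):f\in\mathcal G_i\}$ in $L^2(\varphi(x)\,dx\,dz)$. These sets are convex and weakly compact, and their members take values in $[1/B,B]$. By F1, there are at most $\exp(Cn\epsilon^2)$ of them.

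Choose $\iota_0=(i_0,j_0)$ with $f_s\in\mathcal G_{i_0}$ and $\|h-g_{j_0}\|_\infty\le\epsilon$. The true density ratio $f_s(x,h(z))$ is within $C\epsilon$ of $\mathcal C_{\iota_0}$.

For each pair of sets, fix nearest points $u\in\mathcal C_\iota$ and $u'\in\mathcal C_{\iota'}$, at distance $\delta=\delta(\iota,\iota')$. Say that $\iota$ *beats* $\iota'$ if
$$
U=\frac1n\sum_{l=1}^n(u-u')(X_s^l,Z^l)-\frac12\langle u-u',u+u'\rangle>0.
$$
Exchanging the indices changes the sign of $U$.

Convexity gives $\langle u-u',v-u\rangle\ge0$ for all $v\in\mathcal C_\iota$. For $\iota=\iota_0$ and $\delta\ge4C\epsilon$, it follows that
$$
\mathrm EU\ge\delta^2/2-C\epsilon\delta\ge\delta^2/4.
$$
The summands are bounded by $B$ and have variance at most $B\delta^2$. Bernstein's inequality gives $\mathrm P(U\le0)\le e^{-cn\delta^2}$.

Let $\hat\iota=(\hat i,\hat j)$ minimize
$$
D(\iota)=\max\{\delta(\iota,\iota'):\iota\text{ does not beat }\iota'\},
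$$
and put $\hat h=g_{\hat j}$. For $t\ge4C\epsilon$, the index $\iota_0$ beats every index at distance greater than $t$, except with probability $\exp(Cn\epsilon^2-cnt^2)$. When it does, $D(\iota_0)\le t$, while every index at distance greater than $t$ from $\iota_0$ has $D>t$. Hence $\delta(\iota_0,\hat\iota)\le t$. Integrating the tail gives $\mathrm E\,\delta(\iota_0,\hat\iota)^2\lesssim\epsilon^2$.

Finally, apply Lemma 1 to $f\in\mathcal G_{i_0}$ and $\tilde f\in\mathcal G_{\hat i}$, with $a=g_{j_0}(z)$ and $b=\hat h(z)$. Taking the $L^2$ norm in $z$ and then the infimum over $f$ and $\tilde f$ gives
$$
\Delta_{\hat h}(h)\lesssim\epsilon+\delta(\iota_0,\hat\iota).\qquad∎
$$

### A.2 Proofs for Sections 2 and 3

**Proof of Proposition 1.** The identities $\delta_j(h)=0$ follow from Assumption 1. For general $g$, the infimum is attained by the conditional law of $X_j$ given $g(Z)$. Its ratio to $\varphi$ is $\mathrm E[f_j(\cdot,h(Z))\mid g(Z)]$, which takes values in $[1/B,B]$.

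Let $Z'$ be a conditionally independent copy of $Z$ given $g(Z)$. By F2 and the formula for a variance in terms of two independent copies,
$$
\delta_j(g)\asymp\mathrm E\,\|f_j(\cdot,h(Z))-f_j(\cdot,h(Z'))\|_\varphi^2.
$$
Since $f_t$ is Lipschitz and $f_s$ satisfies Assumption 3,
$$
\delta_t(g)\lesssim\mathrm E|h(Z)-h(Z')|^2\lesssim\delta_s(g).\qquad∎
$$

**Proof of Theorem 1.** By Pinsker's inequality, it suffices to treat TV. Fix $w_1,\dots,w_k\in C_c^\infty(\mathbb R)$ that are orthonormal and orthogonal to constants in $L^2(\varphi)$. Put
$$
f_s^0(x,a)=1+c_0\sum_{i=1}^ka_iw_i(x_1),\qquad f_t^0(x,a)=1+c_0a_1w_1(x_1),
$$
with $c_0>0$ small enough that both take values in $[1/2,3/2]$.

Consider two embeddings. Under $f_t^0$, the averaged TV distance between their laws is a constant times the $L^1$ distance between their first coordinates. Under either decoder, F2 bounds the divergence per observation by a constant times their squared supremum distance.

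*The term $\varepsilon_{\rm rep}$.* Let $\epsilon$ be small. Apply Proposition 2 with $m$ and $L$, chosen below, such that
$$
\epsilon\lesssim\min\{(\tau/L)^{r_s},(\rho/L)^\beta\}. \tag{13}
$$
For $\omega\in\{0,1\}^M$, define
$$
\psi_\omega(a)=a+c\epsilon\sum_i\omega_i\phi_i(a)e_1.
$$
By (13) and F3, $\psi_\omega-\mathrm{id}$ has bounded $C^{r_s}$ norm and, for small $c$, Lipschitz constant at most $1/2$. It vanishes outside $(0,1)^k$. Hence $\psi_\omega$ is a diffeomorphism of $I^k$ whose inverse has bounded $C^{r_s}$ norm. Take
$$
h_\omega=\psi_\omega\circ g,\qquad f_{s,\omega}(x,a)=f_s^0(x,\psi_\omega^{-1}(a)),\qquad f_t=f_t^0.
$$
Since $h_\omega=g+c\epsilon\sum_i\omega_i(\phi_i\circ g)e_1$, its $C^\beta$ norm is bounded, again by (13) and F3. Also,
$$
\|f_{s,\omega}(\cdot,a)-f_{s,\omega}(\cdot,b)\|_\varphi\ge\tfrac23c_0|a-b|.
$$
None of these bounds involves $B$, so Assumptions 1–3 hold for large $B$.

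The source density is $\varphi(x)f_s^0(x,g(z))$ for every $\omega$. The divergence between the laws of the full data is therefore $O(n_t\epsilon^2)$, whatever the value of $n_s$. The averaged target TV distance is $\gtrsim\epsilon\|\omega-\omega'\|_1/M$. It remains to choose $m$ and $L$.

- *Regimes I and II.* Take $m=0$, so that $\rho=\tau=1$, and take $L=\lfloor\epsilon^{-1/\max(r_s,\beta)}\rfloor$. Then (13) holds and $M=L^k\asymp\epsilon^{-d_*/\beta}$.

- *Regime III.* Here $N_m\asymp2^{(k-d/\beta)m}$, so $\tau\asymp\rho^\beta$. Put $\eta=\epsilon^{1/\beta}$. Take the largest $m$ with $\rho\ge\eta^\theta$, and take $L=\lfloor\rho/\eta\rfloor\ge1$. Then $\rho/L\asymp\eta$ and, by (2), $\tau/L\asymp\epsilon^{1/r_s}$. Thus (13) holds and $M\asymp\eta^{-k-\theta(d-k)}=\epsilon^{-d_*/\beta}$.

- *Regime IV.* Take $L=1$ and the largest $m$ with $\tau\ge\epsilon^{1/r_s}$. Then $\tau\asymp\epsilon^{1/r_s}$ and $\rho^\beta\ge\tau\ge\epsilon$, so (13) holds. Moreover, $M=\tau^{-k}N_m^{-k\beta}$. If $d>k\beta$, then $N_m\asymp1$ and $M\asymp\epsilon^{-d_*/\beta}$. If $d=k\beta$, then $N_m=m+1$ and $M\gtrsim\epsilon^{-d_*/\beta}\log^{-d}(1/\epsilon)$.

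Take $\epsilon$ to be a small constant times $\varepsilon_{\rm rep}$, or times its stated modification in the critical case. Then $n_t\epsilon^2/M$ is small, and F5 gives $\mathcal R\gtrsim\epsilon$.

*The term $\varepsilon_{\rm dec}$.* Take $h(z)=(z_1,\dots,z_k)$ and $f_s=f_s^0$. Divide $I^{d_t+k}$ into $M\asymp\epsilon^{-(d_t+k)/r_t}$ equal cubes. Place on each a rescaled copy $\phi_i$ of a fixed nonzero function in $C_c^\infty((0,1)^{d_t+k})$ whose integral in $x$ vanishes for every $a$. The decoders
$$
f_{t,\omega}(x,a)=1+c\epsilon\,\varphi(x)^{-1}\sum_i\omega_i\phi_i(x,a)
$$
belong to $\mathcal F_t$. Their separation is $\gtrsim\epsilon\|\omega-\omega'\|_1/M$, and the divergence is $O(n_t\epsilon^2)$. Apply F5 with $\epsilon$ a small multiple of $\varepsilon_{\rm dec}$.

*The term $\varepsilon_{\rm emb}$.* We may assume $n_s<\infty$. Use the decoders $f_s^0$ and $f_t^0$, and take $h_\omega=c\epsilon\sum_i\omega_i\phi_i e_1$. Here the $\phi_i$ are rescaled nonnegative bumps on $M\asymp\epsilon^{-d/\beta}$ equal subcubes of $I^d$. The separation is as before, and the divergence is $O((n_s+n_t)\epsilon^2)$. Apply F5 with $\epsilon$ a small multiple of $\varepsilon_{\rm emb}$. ∎

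**Lemma 2 (Finite adapter class).** For $g\in\mathcal H$ and $\epsilon\in(0,1]$, there is a finite set $\mathcal A_\epsilon(g)$ of measurable maps $I^k\to I^k$ such that $\log|\mathcal A_\epsilon(g)|\lesssim\epsilon^{-d_*/\beta}$ and
$$
\min_{A\in\mathcal A_\epsilon(g)}\|h-A\circ g\|_2\lesssim\epsilon+\Delta_g(h)^\nu\qquad\text{for all }h\in\mathcal H.
$$

**Proof.** It suffices to treat one coordinate $u$ of $h$ and then clip the approximants to $I$. Let $N=\lceil\log_2(1/\epsilon)\rceil$. For $0\le j\le N$, let $V_j$ be the space of Theorem 3 at accuracy $2^{-j}$, and put $V_{-1}=\{0\}$.

Let $\mathcal N_j$ be a $2^{j-2N}$-net, containing zero, of the ball of radius $C2^{-j}$ in $V_j+V_{j-1}$. The volumetric bound allows $\log|\mathcal N_j|\lesssim2^{jd_*/\beta}(1+N-j)$. The sum set $\mathcal N_0+\dots+\mathcal N_N$ consists of functions of $g$ and has log-cardinality $O(\epsilon^{-d_*/\beta})$.

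If $\Delta_g(u)>1$, the zero function is a sufficient approximant. Otherwise, let $j_0$ be the largest $j\le N$ with $2^{-j}\ge\Delta_g(u)^\nu$, and let $u_j$ be the projection of $u$ onto $V_j$. Theorem 3 gives $\|u_j-u_{j-1}\|_2\le C2^{-j}$ for $j\le j_0$. Approximate these increments in $\mathcal N_j$, and use zero for $j>j_0$. The total error is at most
$$
\|u-u_{j_0}\|_2+\sum_{j=0}^N2^{j-2N}\lesssim\epsilon+\Delta_g(u)^\nu.\qquad∎
$$

**Proof of Theorem 2.** By the inequalities of Jensen and Pinsker, it suffices to bound $\mathrm E\,\mathrm E_Z\mathcal K$ by the square of the claimed rate. Let $\mathcal N$ be the $\varepsilon_{\rm dec}$-net of $\mathcal F_t$ from F1, so that $\log|\mathcal N|\lesssim n_t\varepsilon_{\rm dec}^2$. Since $f_t$ is Lipschitz, every measurable $v:I^d\to I^k$ satisfies
$$
\min_{f\in\mathcal N}\mathrm E_Z\|f_t(\cdot,h(Z))-f(\cdot,v(Z))\|_\varphi^2\lesssim\varepsilon_{\rm dec}^2+\|h-v\|_2^2. \tag{14}
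$$

For (a), maximize the target likelihood over $\varphi(x)f(x,v(z))$, where $f\in\mathcal N$ and $v$ belongs to a minimal $n_t^{-\beta/(2\beta+d)}$-net of $\mathcal H$. The result follows from F1, F4 and (14).

For (b), part (a) covers $n_s<n_t$. If $n_s\ge n_t$, take $\hat h$ from Proposition 3 and maximize the target likelihood over
$$
\varphi(x)\,f\big(x,A(\hat h(z))\big),\qquad f\in\mathcal N,\quad A\in\mathcal A_{\varepsilon_{\rm rep}}(\hat h).
$$
Conditionally on the source sample, this is a fixed class with log-cardinality $O(n_t\varepsilon_{\rm dec}^2+n_t\varepsilon_{\rm rep}^2)$. By F4, (14) and Lemma 2, the conditional expected divergence is
$$
O\big(\varepsilon_{\rm dec}^2+\varepsilon_{\rm rep}^2+\Delta_{\hat h}(h)^{2\nu}\big).
$$
Proposition 3 and Jensen's inequality give $\mathrm E\,\Delta_{\hat h}(h)^{2\nu}\lesssim\varepsilon_{\rm emb}^{2\nu}$. ∎

**Proof of Corollary 1.** Part (a) combines Theorems 1 and 2(b).

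For (b), the stated inequality is equivalent to $\varepsilon_{\rm rep}\le\varepsilon_{\rm dec}$. If it holds, Theorem 2(b) gives (1) with $\varepsilon_s\asymp n_s^{-\nu\beta/(2\beta+d)}$. If it fails, the second term in Theorem 1 exceeds $\varepsilon_{\rm dec}$ by a power of $n_t$, also in the critical case. Letting $n_s\to\infty$ and then $n_t\to\infty$ rules out (1).

In (c), $\theta=1$ and $d_*=d$, so Theorem 1 matches Theorem 2(a) for every $n_s$. ∎

### A.3 Auxiliary facts

**F1 (Entropy).** A ball of $C^a$ on a unit cube in $\mathbb R^m$ has supremum-norm entropy at most $C\epsilon^{-m/a}$ for all $\epsilon>0$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

Consequently, $\mathcal F_t$ contains an $\epsilon$-net for the norm $\sup_a\|f(\cdot,a)\|_\varphi$ with log-cardinality $O(\epsilon^{-(d_t+k)/r_t})$. To see this, cover the restrictions to $(l+I^{d_t})\times I^k$ at accuracy $c\epsilon e^{|l|}$, for each $l\in\mathbb Z^{d_t}$. The entropies sum to the stated order, and $\sum_le^{2|l|}\int_{l+I^{d_t}}\varphi<\infty$. Choose one member of $\mathcal F_t$ in each nonempty cell of the product cover.

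**F2 (Divergence).** If $f\varphi$ and $\tilde f\varphi$ are densities with $1/B\le f,\tilde f\le B$, then $\mathcal K(f\varphi,\tilde f\varphi)\asymp\|f-\tilde f\|_\varphi^2$. This follows from $t\log t-t+1\asymp(t-1)^2$ on $[B^{-2},B^2]$.

**F3 (Hölder calculus).** Let $a\ge1$. Products and compositions preserve bounds on $C^a$ norms, and a $C^a$ function on a cube extends to the whole space with comparable norm. If $E:\mathbb R^k\to\mathbb R^k$ has bounded $C^a$ norm and Lipschitz constant at most $1/2$, then $\mathrm{id}+E$ is invertible and $(\mathrm{id}+E)^{-1}-\mathrm{id}$ has bounded $C^a$ norm.

Suppose that finitely many smooth functions $u_i$ have derivatives vanishing outside pairwise disjoint sets. Suppose also that $\|D^ju_i\|_\infty\le Ct_i^{a-j}$ for $1\le j\le\lceil a\rceil$, where $0<t_i\le1$. Then $\|\sum_iu_i\|_{C^a}\lesssim1+\|\sum_iu_i\|_\infty$. Indeed, at most one summand contributes to a derivative at any point, which settles $a=1$. For $a>1$, interpolation bounds the top seminorm of each summand, and at most two summands contribute to any difference quotient.

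**F4 (Maximum likelihood over a finite class).** Suppose that the true conditional density and $M$ candidates have ratios $f_0,f_1,\dots,f_M$ to $\varphi$, all with values in $[1/B,B]$. The maximum likelihood estimator from $n$ observations satisfies
$$
\mathrm E\,\mathrm E_Z\mathcal K\lesssim\min_{i\ge1}\mathrm E_Z\|f_i(\cdot,Z)-f_0(\cdot,Z)\|_\varphi^2+\frac{1+\log M}{n}.
$$
To verify this, let $K_i$ be the mean of $\log(f_0/f_i)$. This variable is bounded and, by F2, has second moment $O(K_i)$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-t}$, each empirical mean is within $K_i/2+C(\log M+t)/n$ of $K_i$. On this event, $K_{\hat i}\le3\min_iK_i+4C(\log M+t)/n$. Integrate in $t$ and use F2.

**F5 (Hypercube bound).** Consider models indexed by $\omega\in\{0,1\}^M$, with $M\ge16$. Suppose that their target densities satisfy $\mathrm E_Z\mathrm{TV}(p_\omega,p_{\omega'})\ge\delta\|\omega-\omega'\|_1/M$. Suppose also that the divergence between any two laws of the data is at most $M/200$. Then the minimax TV risk is at least $c\delta$, for an absolute constant $c>0$ (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5).

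**F6 (Real algebraic geometry).** We use the following results; see Bochnak et al. (1998) and Yomdin and Comte (2004, Chapters 4–5).

- A system of $j$ polynomial equations of degree at most $D$ in $j$ real unknowns has at most $D^j$ solutions with nonzero Jacobian.
- A set defined by a first-order formula of bounded length, in polynomials of bounded degree with arbitrary real coefficients, is semialgebraic of bounded complexity.
- Injective semialgebraic maps preserve dimension.
- A semialgebraic set of dimension at most $k$ is a finite union of smooth manifolds of dimension at most $k$. If it lies in a ball of radius $\rho$, its $k$-dimensional Hausdorff measure $\mathrm{vol}_k$ is at most $C\rho^k$, where $C$ depends only on its complexity and the ambient dimension.
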